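# Writing on Torn Dirty Paper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a memoryless channel with an i.i.d. state known in advance to the encoder, whose length-$n$ output is cut at each position with probability $p_n\sim\alpha/\log n$ and then shuffled. For finite alphabets, we show that the capacity is at most $C_0e^{-\alpha/I^*}$, where $C_0$ is the Gelfand–Pinsker capacity and $I^*=\max I(X,S;Y)$. We also achieve $[I(U;Y)-I(U;S)]e^{-\alpha/I(U;Y)}$ for every Gelfand–Pinsker auxiliary $U$. With time sharing, these bounds give the capacity of binary dirty paper with uniform dirt, at every noise level and weight constraint. They do not meet in general, but for every noiseless finite channel we obtain an exact variational formula. Dirt can increase the capacity of torn paper. For Costa's Gaussian channel, whose torn capacity we find to within 1.4 bits, the loss due to tearing vanishes as the dirt power grows. We also show that output feedback raises the capacity of the torn binary symmetric channel from $C_0e^{-\alpha/C_0}$ to exactly $C_0e^{-\alpha}$.

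## I. Introduction

Suppose that a message must be written on a strip of paper that already carries random marks. The writer sees the marks in advance. The strip is then torn at places the writer cannot foresee, and the reader receives the pieces in no particular order.

Each half of this problem is well understood. Without tearing, the capacity $C_0$ is given by the Gelfand–Pinsker formula [1], and Costa showed that additive Gaussian dirt costs nothing [2]. Without dirt, we have the torn-paper channel, which Shomorony and Vahid named after Costa's problem [3]. They proved that a noiseless binary string torn with probability $p_n$ has capacity $e^{-\alpha}$, where $\alpha=\lim p_n\log n$.

The two effects occur together when data is embedded in an existing object that is later broken up. For instance, data can be recorded by modifying native DNA [4], which breaks during storage, and a watermark can be attacked by cutting its host into pieces [5]. Work following [3] has treated lost and noisy pieces [6], [7] and has produced structured capacity-achieving codes [8], [9]. We know of no earlier capacity result for tearing with a state known to the encoder.

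To see what one might expect, recall that Liu and Raviv [7], settling a conjecture of [6], showed that tearing reduces the capacity $C_0$ of a binary symmetric channel to
$$C_0e^{-\alpha/C_0}.\tag{1}$$
Dirty-paper coding turns a dirty channel into a bit pipe of rate $C_0$, so (1) is the natural guess for our problem.

This guess is wrong, because the two copies of $C_0$ in (1) play different roles. The factor in front is the rate at which a fragment delivers the message. The one in the exponent is the rate at which a fragment acquires an identity on which writer and reader agree. Dirt carries no message, but it contributes to that identity. As a result, dirt can make the damage done by tearing arbitrarily small.

## II. Problem Setting

A channel consists of a state law $P_S$ of full support, a transition law $W(y|x,s)$, a cost $c(x,s)\ge0$, and a budget $\Gamma>0$. Every state has an input of cost zero. Alphabets are finite unless stated otherwise, and $\mathcal A$ is the output alphabet. Communication proceeds as follows.

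1. The encoder sees a uniform message $M\in\{1,\dots,2^{nR}\}$ and an independent i.i.d. state sequence $S^n$. It chooses $X^n$ with $\sum_ic(X_i,S_i)\le n\Gamma$.
2. The memoryless channel $W$ produces $Y^n$.
3. Let $T_i$, $i\in\mathbb Z$, be i.i.d. Bernoulli$(p_n)$, independent of the above. For $2\le i\le n$, the string is cut just before $Y_i$ if $T_i=1$. The other $T_i$ only simplify bookkeeping.
4. The decoder receives the multiset $\mathcal Y$ of the $K$ resulting fragments.

We assume $p_n\log n\to\alpha\in(0,\infty)$, so that $E[K]=\Theta(n/\log n)$. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability.

Single-letter expressions refer to laws of the form $P_SP_{UX|S}W$. We define
$$C_0=\max_{E[c]\le\Gamma}\,[I(U;Y)-I(U;S)],\qquad I^*=\max_{P_{X|S}}I(X,S;Y),$$
where the second maximum ignores the cost. We assume $C_0>0$. We will use the standard inequality $I(U;Y)-I(U;S)\le I(X;Y|S)$.

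**Notation:** Logarithms are in base 2, $h$ is the binary entropy function, $x^+=\max(x,0)$, and $[m]=\{1,\dots,m\}$.

## III. Main Results

**Theorem 1.** *For every finite channel,*
$$\sup\ \theta\,[I(U;Y)-I(U;S)]\,e^{-\alpha/I(U;Y)}\ \le\ C\ \le\ C_0\,e^{-\alpha/I^*},\tag{2}$$
*where the supremum is over $\theta\in(0,1]$ and laws with $I(U;Y)>I(U;S)$ and $\theta E[c]\le\Gamma$. Rates below the lower bound are achieved with polynomial-time encoding and decoding, using randomly drawn tables of polynomial size.*

The bounds meet for the standard discrete models of dirt.

**Corollary 1.**

*(a) Binary dirty paper. Let $Y=X\oplus S\oplus N$, with $S$ uniform and $N\sim\mathrm{Bernoulli}(\lambda)$, $0\le\lambda<1/2$. If at most a fraction $\Gamma\le1/2$ of the inputs may equal 1, then*
$$C=e^{-\alpha/(1-h(\lambda))}\max_{\Gamma\le D\le1/2}\frac{\Gamma}{D}\,[h(D)-h(\lambda)].$$

*(b) Stuck cells. If each cell of an otherwise noiseless binary memory is stuck at a uniform value with probability $\lambda$, and there is no cost, then $C=(1-\lambda)e^{-\alpha}$.*

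*(c) Visible dirt. If $S$ is a function of $Y$ and there is no cost, then $C=C_0e^{-\alpha/(C_0+H(S))}$, with $C_0=\max I(X;Y|S)$.*

*Proof.* In (a), the displayed maximum equals $C_0$ [10], and $I^*=1-h(\lambda)$. Take $\theta=\Gamma/D$, $X\sim\mathrm{Bernoulli}(D)$ independent of $S$, and $U=X\oplus S$. In (b), $C_0=1-\lambda$ [11] and $I^*=1$. Take $X$ uniform and $U=Y$. In (c), $I(X,S;Y)=H(S)+I(X;Y|S)$. Take $U=(X,S)$. ∎

With a constant state, part (c) recovers both $e^{-\alpha}$ and (1).

For noiseless channels, in which $Y$ is a function of $(X,S)$, we can determine the capacity even when the bounds differ. A *profile* consists of a number $\delta>0$ and $m$ conditional laws of $X$ given $S$. Its cost is the average of their expected costs. Writing $H_i$ for entropy under the $i$th law, we set, for $J\subseteq[m]$,
$$a(J)=\delta\sum_{i\in J}H_i(Y),\qquad r(J)=\delta\sum_{i\in J}H_i(Y|S).$$
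A *loading* assigns a weight $\nu(w)\ge0$ to each nonempty interval $w\subseteq[m]$, such that for every interval $J$,
$$\nu[J]:=\sum_{w\subseteq J}\nu(w)\le\min\{r(J),\,(a(J)-1)^+\}.\tag{3}$$

**Theorem 2.** *The capacity of every noiseless finite channel is*
$$C=\sup\ \frac1{m\delta}\sum_w\nu(w)\,e^{-\alpha\delta|w|},\tag{4}$$
*where the supremum is over profiles of cost at most $\Gamma$ and their loadings.*

Intuitively, $\nu(w)$ is the information obtained when the window $w$ survives the tearing.

The value (4) can exceed the lower bound in (2). Let the dirt be uniform on $2^{t^2}$ symbols, let the encoder either leave it showing or cover it with one of $2^t$ ink symbols, and let $\alpha=t^2$. Covering with probability $x$ gives $H(Y|S)\le xt+1$ and $H(Y)\le(1-x)t^2+t+1$. Since $\max_xxe^{-1/(1-x)}<0.076$, the lower bound in (2) is below $0.08t$ for large $t$. But the profile (ink, dirt, ink), with $\delta=t^{-2}$ and $\nu(\{1,2\})=\nu(\{2,3\})=1/t$, achieves $\frac23e^{-2}t>0.09t$.

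Next we turn to Costa's channel $Y=X+S+N$, with $S\sim\mathcal N(0,\sigma^2)$, $N\sim\mathcal N(0,1)$ and $\sum_iX_i^2\le nP$. Here $C_0=\frac12\log(1+P)$ for every $\sigma^2$ [2].

**Theorem 3.** *For Costa's channel,*
$$C_0e^{-\alpha/a}\le C\le C_0e^{-\alpha/b}+(1-e^{-\alpha/b})\,\eta,$$
*where*
$$a=\tfrac12\log\Big(1+P+\frac{P\sigma^2}{1+P}\Big),\quad b=\tfrac12\log(1+P+\sigma^2),\quad \eta=\frac{\log e}2\cdot\frac{P+2\sigma\sqrt P}{1+P+\sigma^2}.$$
*The lower bound is within 1.4 bits of $C$ for all $P,\sigma,\alpha$. For fixed $P$ and $\alpha$, we have $C<C_0$ at $\sigma=0$, while as $\sigma\to\infty$,*
$$C=C_0\Big(1-\frac{\alpha}{\log\sigma}\Big)+O\Big(\frac1{\log^2\sigma}\Big).$$

Noise can play the role of dirt if the writer reads back each symbol before writing the next.

**Theorem 4.** *Consider a finite channel with no state and no cost, in which $X_i$ may depend on $(M,Y^{i-1})$ but not on the tears. With $H^*=\max_{P_X}H(Y)$, its capacity satisfies*
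$$\max_{P_X}I(X;Y)e^{-\alpha/H(Y)}\le C_{\rm fb}\le C_0e^{-\alpha/H^*}.$$
*In particular, $C_{\rm fb}=C_0e^{-\alpha}$ for the binary symmetric channel.*

Finally, the converse in [3] bounds $H(\mathcal Y)$, so it holds even if the encoder knows the tears. On dirty paper this knowledge has value.

**Proposition 1.** *Let $Y=(X,S)$ with $X$ binary, no cost, and $\beta=H(S)>0$, so that $C=e^{-\alpha/(1+\beta)}$. An encoder that knows the tears achieves every rate below $C+\beta\,(e^{-\alpha/(1+\beta)}-e^{-\alpha/\beta})$.*

We do not determine the capacity of noisy channels for which our bounds differ.

Sections IV and V prove Theorems 1, 3 and 4 and Proposition 1, and Section VI proves Theorem 2. The lemmas are proved in Section VII.

Like the converse in [7], ours splits fragments into prefixes and suffixes and approximates the law of the prefixes within a small family. However, bounding the information about $(X^n,S^n)$ would count dirt as message. The new step, Lemma 2, bounds how hard it is to reassemble the paper *given the message*.

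Our scheme uses two known ideas. Gelfand–Pinsker codewords and fed-back noise supply common randomness in identification theory [12], [13]. Text watermarks hash the preceding context to decide what to embed next [14], [15].

## IV. Converse

Write $Z_i=(X_i,S_i)$. Until (8) we use only two properties. First, given $(M,Z^n)$, the $Y_i$ are independent with laws $W(\cdot|Z_i)$. Second, the tears are independent of $(M,Z^n,Y^n)$. For Costa's channel, laws of output strings are densities and their entropies are differential. These are finite because of the Gaussian noise and because $E\|Y^n\|^2=O(n)$.

Fix $b>0$ and let $k=\lfloor(\log n)/b\rfloor$. Call $i$ a *tail* position if $T_{i-k+1}=\dots=T_i=0$, and a *head* position otherwise. The $j$th fragment from the left then consists of a head $B_j$ of at most $k$ symbols, followed by a tail. Every position is a tail position with the same probability $(1-p_n)^k\to e^{-\alpha/b}$.

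For now we condition on the tears. Let $F_j$ be the $j$th fragment, with the end of its head marked. Let $\pi$ be an independent uniform permutation of $[K]$, and define the shuffled list $\tilde F$ by $\tilde F_{\pi(j)}=F_j$. This list determines $\mathcal Y$. Since $(\tilde F,\pi)$ and $(Y^n,\pi)$ are rearrangements of each other,
$$I(M;\tilde F)=H(\tilde F)-H(Y^n|M)-\log K!+H(\pi|\tilde F,M).\tag{5}$$

Let $w_j$ be the law of $B_j$ given $Z^n$, viewed as a law on strings of length $0,\dots,k$. Set
$$\bar w=\frac1K\sum_jw_j,\qquad\Phi=\sum_jE[-\log\bar w(B_j)].$$
Let $\bar P$ be the average of the marginal laws of $Y_1,\dots,Y_n$. For an output law $Q$ of full support, define
$$\imath_i=\log\frac{W(Y_i|Z_i)}{Q(Y_i)},\qquad\Xi=\sum_jE\Big[\Big(\sum_{i\text{ in head }j}\imath_i-\log n\Big)^+\Big].$$
Error terms are measured by $\Delta=K\log(\log n+n/K)+n/\log n$. This is concave in $K$, so its mean over the tears is $o(n)$.

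**Lemma 1.** $\displaystyle H(\tilde F)\le\Phi+\sum_{i\text{ tail}}E[-\log\bar P(Y_i)]+\Xi+O(\Delta)$.

**Lemma 2.** $\displaystyle H(\pi|\tilde F,M)\le\log K!-\Phi+\sum_{i\text{ head}}H(Y_i|M,Y^{i-1})+O(\Delta)$.

When we substitute these bounds into (5), both $\Phi$ and the head entropies cancel. What remains is
$$I(M;\tilde F)\le\sum_{i\text{ tail}}\rho_i+\Xi+O(\Delta),\qquad\rho_i=E[-\log\bar P(Y_i)]-H(Y_i|M,Y^{i-1}).\tag{6}$$
The numbers $\rho_i$ do not depend on the tears. This is where the encoder's ignorance of them is used.

To bound $\Xi$, we will choose $Q$ and $b$ so that
$$\imath_i\le b+\zeta_i+\xi_i,\tag{7}$$
where $\zeta_i\ge0$, and the $\xi_i$ are uncorrelated with mean zero and $\sum_iE[\xi_i^2]=O(n)$. Since $kb\le\log n$, the Cauchy–Schwarz inequality then gives $\Xi\le\sum_{i\text{ head}}E[\zeta_i]+O(\sqrt{Kn})$. Averaging (6) over the tears yields
$$I(M;\mathcal Y)\le(1-p_n)^k\sum_{i=1}^n\rho_i+\big(1-(1-p_n)^k\big)\sum_{i=1}^nE[\zeta_i]+o(n).\tag{8}$$

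Let $J$ be uniform on $[n]$, and let $U=(J,M,Y^{J-1},S_{J+1}^n)$. By the Csiszár sum identity [16],
$$\begin{aligned}\sum_i\rho_i&=nI(U;Y_J)-\sum_iI(S_{i+1}^n;Y_i|M,Y^{i-1})\\&=nI(U;Y_J)-\sum_iI(Y^{i-1};S_i|M,S_{i+1}^n)\\&=n[I(U;Y_J)-I(U;S_J)]\le nC_0.\end{aligned}\tag{9}$$
By Fano's inequality, it remains to verify (7) in each setting.

*Finite channels.* Let $\psi(s)=\max_xD(W(\cdot|x,s)\|Q)$. We have $I(X,S;Y)=\min_QE[D(W(\cdot|X,S)\|Q)]$, and this expectation is linear in $P_{X|S}$ and convex in $Q$. The minimax theorem therefore gives, for any $\epsilon>0$, a law $Q$ of full support with $E[\psi(S)]\le I^*+\epsilon$. Then (7) holds with $b=I^*+\epsilon$, $\zeta_i=0$ and
$$\xi_i=\psi(S_i)-E[\psi(S)]+\imath_i-E[\imath_i|Z_i].$$
Letting $\epsilon\to0$ proves the upper bound in Theorem 1.

*Costa's channel.* Take $Q=\mathcal N(0,v)$, with $v=1+P+\sigma^2$, and $b=\frac12\log v$. Then $\imath_i=b+\frac{\log e}2(Y_i^2/v-N_i^2)$, so (7) holds with
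$$\zeta_i=\frac{\log e}{2v}(X_i^2+2|X_iS_i|),\qquad\xi_i=\frac{\log e}{2v}(S_i^2-\sigma^2)+\imath_i-E[\imath_i|Z_i].$$
Here $E[\xi_i^2]=O(1+E[X_i^2])$, and $\sum_iE[\zeta_i]\le n\eta$ by Cauchy–Schwarz. This proves the upper bound in Theorem 3.

*Feedback.* We apply (8) with $Z_i=Y_i$ and the identity channel in place of $W$, so that $\imath_i=-\log Q(Y_i)$. The minimax theorem gives $Q$ of full support with $E[-\log Q(Y)|X=x]\le H^*+\epsilon$ for all $x$. Then (7) holds with $b=H^*+\epsilon$, $\zeta_i=0$ and the martingale differences $\xi_i=\imath_i-E[\imath_i|M,Y^{i-1}]$. In place of (9), the inequality $H(Y_i|M,Y^{i-1})\ge H(Y_i|X_i)$ gives $\sum_i\rho_i\le nI(X_J;Y_J)\le nC_0$. This proves the upper bound in Theorem 4.

## V. Achievability via Self-Addressing

Our decoder never finds out where a fragment came from. Each short cell of the paper carries a linear equation about the message, and the preceding cells specify which equation it is.

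**Definition 1.** An $(r,a)$ *key code* is a sequence of length-$d$ codes for the untorn channel, carrying a uniform $\lfloor rd\rfloor$-bit word, with the following properties.

- The cost of a block never exceeds $d\Gamma/\theta$.
- After the block, the encoder holds either a failure symbol or a key from a set of size $2^{O(d)}$. Each key has probability at most $2^{-ad}$.
- With probability tending to 1, there is no failure and the decoder recovers both the word and the key.

**Lemma 3.** *Suppose that $I(U;Y)>I(U;S)$, $\theta E[c]<\Gamma$, and $X$ is a function of $(U,S)$, the variables being finite or jointly Gaussian. Then key codes exist with $(r,a)$ arbitrarily close to $(I(U;Y)-I(U;S),\,I(U;Y))$. In the setting of Theorem 4, they exist with $(r,a)$ arbitrarily close to $(I(X;Y),H(Y))$ whenever $I(X;Y)>0$.*

The extra hypotheses lose nothing. Lowering $\theta$ slightly makes the cost inequality strict. Also, $X$ is a function of $(U,S)$ and an independent finite variable. Adjoining that variable to $U$ preserves $I(U;S)$ and cannot lower $I(U;Y)$.

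It therefore suffices to achieve $\theta re^{-\alpha/a}$ from an $(r,a)$ key code. Fix an integer $m$ and a small $\epsilon>0$, and set
$$d=\Big\lceil\frac{(1+\epsilon)\log n}{ma}\Big\rceil,\quad N=\Big\lfloor\frac{\theta n}d\Big\rfloor,\quad\tau=(1-p_n)^{(m+1)d},\quad L=\Big\lfloor\frac{(1-2\epsilon)\tau N}d\Big\rfloor.$$
We use the key code on $N$ consecutive cells of length $d$, and zero-cost inputs elsewhere. Each word is split into a payload in the field $\mathbb F$ of size $2^{\lfloor(r-\epsilon)d\rfloor}$ and a tag of at least $\epsilon d-1$ bits.

*Encoding.* Encode the message as $(\mathbf c_1,\dots,\mathbf c_L)$ with a Reed–Solomon code of dimension $\lfloor(1-\epsilon)L\rfloor$ over the degree-$d$ extension of $\mathbb F$. We view each $\mathbf c_l$ as a vector in $\mathbb F^d$.

An *address* is an $m$-tuple of keys. For every address $A$, draw $l(A)\in[L]$, $\mathbf g(A)\in\mathbb F^d$, $\phi(A)\in\mathbb F$, and a tag $t(A,v)$ for each $v\in\mathbb F$. All entries are uniform and independent.

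Let $A_j$ consist of the keys of cells $j-m,\dots,j-1$. Cell $j>m$ is *fresh* if none of these cells failed and $A_j$ differs from all earlier addresses. A fresh cell carries the payload
$$v_j=\phi(A_j)+\langle\mathbf g(A_j),\mathbf c_{l(A_j)}\rangle\tag{10}$$
and the tag $t(A_j,v_j)$. Any other cell carries its own pre-drawn uniform word.

*Decoding.* At every offset of every fragment where they fit, decode $m+1$ consecutive blocks of length $d$. This gives an address $A$, a payload $v$ and a tag. If the tag equals $t(A,v)$, accept the corresponding equation (10). Solve the accepted equations for each $\mathbf c_l$, guessing when there is no unique solution, and apply the Reed–Solomon decoder.

*Analysis.* A fresh cell reads entries of $\phi$ and $t$ that were never read before. Hence, given the message and the tables $l,\mathbf g$, every word is uniform and independent of the past. The cells are thus i.i.d. uses of the key code, independent of $(M,l,\mathbf g)$.

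Exposing the keys in order shows that two given cells have the same address with probability at most $2^{-mad}\le n^{-1-\epsilon}$, even if their contexts overlap. So all but $o(N)$ cells are fresh, with high probability.

Call a fresh cell $j$ *good* if cells $j-m,\dots,j$ lie in one fragment and are all decoded correctly. The first condition has probability at least $\tau$, and it is independent for cells more than $m$ apart. The second fails with probability $o(1)$. By the inequalities of Chebyshev and Markov, there are at least $(1-\epsilon)\tau N$ good cells with high probability.

Good cells have distinct addresses, so their pairs $(l,\mathbf g)$ are i.i.d. uniform. A given $\mathbf c_l$ receives from them a binomial number of true equations, with mean at least $(1+\epsilon)d$. Moreover, $d$ uniform vectors span $\mathbb F^d$ with probability $1-O(1/|\mathbb F|)$. These equations therefore determine $\mathbf c_l$ with probability $1-o(1)$.

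A false equation comes from a pair $(A,v)$ whose tag the encoder never read. That tag is uniform given the channel output. There are at most $n$ offsets, so the expected number of accepted false equations is at most $n2^{1-\epsilon d}=o(L)$.

Thus only $o(L)$ symbols are wrong with high probability, and the Reed–Solomon decoder succeeds. The rate tends to
$$(1-\epsilon)(1-2\epsilon)\,\theta\,(r-\epsilon)\exp\Big(-\frac{\alpha(1+\epsilon)(m+1)}{ma}\Big),$$
which approaches $\theta re^{-\alpha/a}$ as $\epsilon\to0$ and $m\to\infty$. For finite alphabets, the tables and the exhaustive searches in the key code have size $2^{O(md)}=n^{O(1)}$. This completes Theorems 1 and 4.

For Theorem 3, use Costa's choice $U=X+\frac P{1+P}S$, with $X\sim\mathcal N(0,P)$ independent of $S$. It gives $I(U;Y)-I(U;S)=C_0$ and $I(U;Y)=a$, which proves the lower bound.

If $P<1$, the gap to $C$ is at most $C_0<1/2$. If $P\ge1$, then $b-a\le1/2$. The derivative of $e^{-\alpha/x}$ is at most $1/(ex)$, and $C_0\le a$, so the gap is at most
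$$\frac{b-a}e+\eta\le\frac1{2e}+\frac{\log e}2\cdot\frac{1+\sqrt5}2<1.4.$$
At $\sigma=0$ we have $\eta=\frac{\log e}2\frac P{1+P}<C_0$, and hence $C<C_0$. As $\sigma\to\infty$, both $a$ and $b$ equal $\log\sigma+O(1)$, and $\eta=O(1/\sigma)$. This gives the stated expansion.

*Proof of Proposition 1.* Use the fragments whose length $\ell$ satisfies $\frac{1+\epsilon}{1+\beta}\log n\le\ell\le\frac1\epsilon\log n$. Fill the first $\lceil((1+\epsilon)\log n-\beta\ell)^+\rceil$ inputs of each with random bits. These bits and the fragment's whole state string form its address. Fill the other inputs with a random function of the address, drawn independently for each message.

An address with a typical state string has probability at most $n^{-1-\epsilon/2}$, so all but a vanishing fraction of the addresses are distinct. A wrong message matches each payload bit at these addresses independently with probability $1/2$. Fragment lengths divided by $\log n$ converge in law to an exponential variable $\Lambda$ of rate $\alpha$. By the law of large numbers, letting $\epsilon\to0$ achieves every rate below
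$$\alpha E\big[((1+\beta)\Lambda-1)^+-(\beta\Lambda-1)^+\big]=(1+\beta)e^{-\alpha/(1+\beta)}-\beta e^{-\alpha/\beta}.\qquad∎$$

## VI. Noiseless Channels

Given $\delta$ and $m$, divide the paper into $N=\lfloor n/(md)\rfloor$ rows, each with $m$ cells of $d=\lceil\delta\log n\rceil$ symbols. An interval $w\subseteq[m]$ is *intact* in a row if $T_i=0$ at all its positions. This has probability $u^{|w|}$, where $u=(1-p_n)^d\to e^{-\alpha\delta}$.

Concatenating loaded profiles with the same $\delta$ preserves (3). So, for fixed $\delta$, the supremum $V_\delta(\Gamma)$ in (4) is nondecreasing and concave in $\Gamma$, and continuous for $\Gamma>0$.

### A. Converse

Take $\delta\log|\mathcal A|<1$. An interval of at least two cells is *rare* in a row if the output string on it occurs, in the same columns, in at most $\log n$ rows. All other intervals are *common*. Subintervals of common intervals are common.

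The *class* of a row is its set of rare intervals. There are $O(1)$ classes. Those with fewer than $N/\sqrt{\log n}$ rows contain $o(n)$ symbols, and we set them aside. Below, $g$ ranges over the remaining classes, and $N_g$ is the number of rows in class $g$.

In each class, the empirical laws of $X$ given $S$ in the $m$ columns define a profile, with functions $a_g,r_g$. The corresponding empirical laws of $S$ are all within $(\log n)^{-1/8}$ of $P_S$ with probability $1-o(1)$. This follows from Hoeffding's inequality and a union bound over the $2^N$ sets of rows. The exceptional event contributes $o(n)$ to each estimate below.

Now consider the output of a uniformly chosen row of class $g$. Let $e_g(J)\log n$ be the entropy of its restriction to $J$. Let $\gamma_g(w)\log n$ be the mutual information between the two end cells of $w$ given the cells between them, with $\gamma_g=0$ on single cells. By the chain rule,
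$$\gamma_g[J]=\sum_{i\in J}e_g(\{i\})-e_g(J).\tag{11}$$

For rare $w$, let $\mu_g(w)$ be $\gamma_g(w)$ rounded down to a multiple of $1/\log n$. For common $w$, let $\mu_g(w)=0$. We have $e_g(\{i\})\le a_g(\{i\})+o(1)$, and $e_g(J)=1-o(1)$ for rare $J$. Hence
$$\mu_g[J]\le(a_g(J)-1)^++o(1)\quad\text{for every interval }J.\tag{12}$$

We give the decoder side information $\Omega$ consisting of:

- the class of every row;
- the numbers $\mu_g(w)$;
- the joint type of $(X,S)$ in each column of each class;
- the multiset of strings on each common interval of each class.

Each of these multisets has $O(N/\log n)$ distinct elements, so $H(\Omega)=o(n)$.

A *run* is a maximal intact interval of a row. Let $\mathcal R$ be the multiset of triples (class, interval, string) of the runs in rows that were not set aside.

After additional cuts at row boundaries, each fragment contains at most one run. To recover $\mathcal Y$ from $\mathcal R$, it suffices to list the symbols attached to each run, list the other pieces, and say how to undo the additional cuts. The listed symbols number at most $(\alpha\delta+o(1))n$ on average, the lengths cost $o(n)$ bits, and each additional cut costs $2\lceil\log n\rceil$ bits. Therefore,
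$$I(M;\mathcal Y)\le I(M;\mathcal R|\Omega)+\Big(\alpha\delta\log|\mathcal A|+\frac2{m\delta}+o(1)\Big)n.\tag{13}$$

Let $\Sigma_w$ be the multiset of pairs (class, string on $w$) over the retained rows, whether or not $w$ is intact. Order the intervals by increasing length, and let $\Sigma_{<w}$ collect the multisets preceding $w$. For a quantity $f_g$ that depends on the class, write $\langle f\rangle=E[\sum_gN_gf_g]\log n$.

**Lemma 4.** $H(\mathcal R|\Omega)\le\sum_wu^{|w|}\langle\mu(w)\rangle+o(n)$.

**Lemma 5.** $H(\mathcal R|M,\Omega)\ge\sum_wu^{|w|}H(\Sigma_w|\Sigma_{<w},M,\Omega)-o(n)$.

**Lemma 6.** *There are weights $0\le\nu_g\le\mu_g$, determined by $\Omega$, such that $\nu_g[J]\le r_g(J)$ for all $J$ and, for every $\ell$,*
$$\sum_{|w|\le\ell}\big[\langle\mu(w)\rangle-H(\Sigma_w|\Sigma_{<w},M,\Omega)\big]\le\sum_{|w|\le\ell}\langle\nu(w)\rangle+o(n).$$

The function $u^{|w|}$ is a nonnegative combination of the indicators of $|w|\le\ell$. The three lemmas thus give
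$$I(M;\mathcal R|\Omega)\le\sum_wu^{|w|}\langle\nu(w)\rangle+o(n).$$
By (12), replacing $\nu_g(w)$ by $(\nu_g(w)-o(1))^+$ makes $\nu_g$ a loading. The costs of the profiles, weighted by $N_g/N$, sum to at most $\Gamma+o(1)$. Since $N\log n\sim n/(m\delta)$, concavity bounds the right side by $nV_\delta(\Gamma)+o(n)$. We substitute this into (13), apply Fano's inequality, and let $m\to\infty$ and then $\delta\to0$.

### B. Achievability

Fix a loaded profile. By continuity we may assume that its cost is less than $\Gamma$. Any set $A\subseteq[m]$ splits into maximal intervals, each satisfying (3). So, after shrinking $\nu$ by a factor arbitrarily close to 1, there is $\epsilon>0$ with
$$\nu[A]\le\min\{r(A),a(A)-1\}-\epsilon\quad\text{whenever }\nu[A]>0.\tag{14}$$

For each message $M$ and each $w$ with $\nu(w)>0$, form a set $\mathcal B_{M,w}$ by including every string of length $|w|d$ independently with probability $n^{-\nu(w)}$.

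In a row with typical states, let $\mathcal T_i$ be the set of outputs of cell $i$ produced by inputs jointly typical with its states under the $i$th law. We use strong typicality with a slowly vanishing tolerance. By the method of types, $|\mathcal T_i|\ge n^{r(\{i\})-o(1)}$, and a fixed string belongs to $\mathcal T_i$ with probability at most $n^{r(\{i\})-a(\{i\})+o(1)}$.

A *solution* is an element $y$ of $\mathcal T=\prod_i\mathcal T_i$ such that $y_w\in\mathcal B_{M,w}$ whenever $\nu(w)>0$. Suppose two candidates agree exactly on the cells in $A$. The probability that both are solutions is then $n^{\nu[A]}$ times the product of their separate probabilities. By (14), the variance of the number of solutions, divided by its squared mean, is at most
$$\sum_{A:\,\nu[A]>0}n^{\nu[A]-r(A)+o(1)}=o(1).$$

If the states are typical and the number of solutions is at least half its mean, the encoder writes a uniformly chosen solution. Otherwise the row fails and uses zero-cost inputs. Failure has probability $o(1)$, and the cost constraint always holds for large $n$.

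Given the states, two rows succeed with a particular pair of strings agreeing exactly on $A$ with probability at most $4n^{\nu[A]}/(|\mathcal T||\mathcal T'|)$. Averaging over the states, the probability that they succeed and share a string on some $w$ with $\nu(w)>0$ is at most
$$4\sum_{A:\,\nu[A]>0}n^{\nu[A]-a(A)+o(1)}\le n^{-1-\epsilon+o(1)}.$$
So with high probability, for each such $w$, the fragments contain at least $t_w=\lceil(1-\epsilon)Nu^{|w|}\rceil$ distinct members of $\mathcal B_{M,w}$ as substrings.

The decoder looks for a message with this property. A wrong message has it with probability at most
$$\prod_w\binom n{t_w}n^{-\nu(w)t_w}=2^{o(n)}\,n^{-\sum_w\nu(w)t_w},$$
since $t_w=O(n/\log n)$. A union bound over messages, with $\epsilon\to0$, achieves (4). The encoder's randomness can be fixed by averaging. This completes Theorem 2.

## VII. Proofs of Lemmas

**Proof of Lemma 1.** Let $m=\lceil n/\log^3n\rceil$, and draw independent uniform indices $J_1,\dots,J_m\in[K]$. A *sketch* records the strings of $Z_i$ on these $m$ heads. For finite alphabets it has entropy $O(mk)$, and it determines $\hat w=\frac1m\sum_tw_{J_t}$. Define laws on strings $y$ of length at most $k$ by
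$$Q'(y)=\frac1{k+1}\prod_iQ(y_i),\qquad q=\frac{\hat w+Q'}2.$$

Let $J$ be one more uniform index, and let $w^+=(w_J+m\hat w)/(m+1)$. Given $Z^n$ and the unordered collection $\{J,J_1,\dots,J_m\}$, the head $B_J$ has law $w^+$. Nonnegativity of divergence gives
$$E[-\log w^+(B_J)]\le E[-\log\bar w(B_J)]=\Phi/K.$$
Also, $w^+\le2q\max\{1,w_J/(mQ')\}$ pointwise. Hence
$$K\,E[-\log q(B_J)]\le\Phi+\Xi+O(K\log\log n).\tag{15}$$

Given the sketch, assign to a list the weight $\binom{n-1}{K-1}^{-1}$, times $q$ of each head, times $\bar P$ of each tail symbol. There are $\binom{n-1}{K-1}=2^{O(\Delta)}$ sequences of fragment lengths, so the total weight is at most 1. Thus $H(\tilde F)$ is at most the entropy of the sketch plus the expected negative logarithm of the weight. Now apply (15).

For Costa's channel, the sketch instead records $X_i+S_i$ rounded to a multiple of $1/k$. Its entropy is $O(mk\log n)=O(n/\log n)$. In the definition of $q$, replace each $w_{J_t}$ by the Gaussian density with the rounded means and variance $1+1/k$. If $|z-\hat z|\le1/k$, the inequality
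$$\frac{(y-\hat z)^2}{1+1/k}\le(y-z)^2+k(z-\hat z)^2$$
shows that each coordinate density decreases by a factor of at most $e^{1/k}$. So $q$ decreases by a factor of at most $e$, and (15) still holds. ∎

**Proof of Lemma 2.** Let $\tilde B_l$ be the head of $\tilde F_l$, and give it the label $G_l=\lfloor-\log\bar w(\tilde B_l)\rfloor$. Since $\bar w\le1$ in both the finite and Gaussian cases, this is a nonnegative integer.

Its mean is at most $H(\tilde B_l|Z^n)=O(k+n/K)$. In the Gaussian case this follows by comparison with a standard Gaussian density, as $E\|\tilde B_l\|^2=O(n/K)$. A nonnegative integer variable of mean $x$ has entropy at most $\log(e(1+x))$. Revealing all the labels therefore costs $O(\Delta)$ bits.

We now reassemble the paper from left to right. Let $f_j$ be the law of $B_j$ given $(M,F_1,\dots,F_{j-1})$. It is known once $\tilde F$, $M$ and $\pi(1),\dots,\pi(j-1)$ are known. We guess that $\pi(j)$ is the unused index $l$ with probability $f_j(\tilde B_l)2^{G_l}/D_j$, where the normalizer satisfies
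$$D_j\le\sum_{t\ge j}\frac{f_j(B_t)}{\bar w(B_t)}.$$

Given $(M,Z^n,F_1,\dots,F_{j-1})$, the functions $f_j$ and $\bar w$ are fixed, and each $B_t$ with $t\ge j$ has law $w_t$. Consequently,
$$E[D_j]\le E\sum_{y:\,\bar w(y)>0}f_j(y)\frac{\sum_tw_t(y)}{\bar w(y)}\le K,$$
with an integral in the Gaussian case.

The conditional entropy of $\pi(j)$ is at most the expected logarithmic loss of this guess. By Jensen's inequality, that loss is at most
$$\log K+H(B_j|M,F_1,\dots,F_{j-1})+E[\log\bar w(B_j)]+1.$$
Sum over $j$, expand the head entropies by the chain rule, and use $K\log K\le\log K!+K\log e$. ∎

**Proof of Lemma 3.** Write $\imath(u;s)$ and $\imath(u;y)$ for the information densities of length-$d$ strings. Call $(u,s)$ *suitable* if:

- $|\imath(u;s)-dI(U;S)|\le\epsilon d$;
- the input $x(u,s)$ costs at most $d\Gamma/\theta$;
- given $(u,s)$, the output passes the test $\imath(u;Y^d)\ge d(I(U;Y)-\epsilon)$ with probability at least $1-\eta_d$.

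By the law of large numbers, we can choose $\eta_d\to0$ so that a pair drawn i.i.d. from $P_{US}$ is suitable with probability tending to 1.

Let $r=I(U;Y)-I(U;S)-4\epsilon$. For each word, draw a bin of $\lceil2^{d(I(U;S)+2\epsilon)}\rceil$ strings i.i.d. from $P_U$. The encoder uses the first suitable string in its bin, and the key is that string's index in the whole codebook. If there is none, the encoder fails and uses zero-cost inputs. An independent string is suitable for $s$ with probability at least $2^{-d(I(U;S)+\epsilon)}\Pr(\text{suitable}\mid s)$, so failure has vanishing probability.

The decoder looks for the unique string that passes the test. By Markov's inequality, a string independent of the output passes with probability at most $2^{-d(I(U;Y)-\epsilon)}$. The same bound applies to the event that a given codebook string is unchosen and passes, because deleting an unchosen string does not change the output. There are at most $2^{1+d(I(U;Y)-2\epsilon)}$ strings, so some codebook has vanishing error probability.

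For any codebook, a given key requires both a particular word and the event $\imath(u;S^d)\ge d(I(U;S)-\epsilon)$. Its probability is at most $2^{-\lfloor rd\rfloor-d(I(U;S)-\epsilon)}$, so we may take $a=I(U;Y)-6\epsilon$.

With feedback, use an ordinary i.i.d. random code of rate $r=I(X;Y)-\epsilon$. The key is the word together with $Y^d$, and failure is declared if $W^d(Y^d|X^d)>2^{-d(H(Y|X)-\epsilon)}$. Errors and failures have vanishing probability for some codebook. Each key has probability at most $2^{-\lfloor rd\rfloor-d(H(Y|X)-\epsilon)}$, so we may take $a=H(Y)-3\epsilon$. ∎

**Proof of Lemma 4.** We start with an identity that is also used for Lemma 6. Let $\mathcal W$ be a family of intervals closed under taking subintervals, with union $A$. In class $g$, generate the cells of $A$ from left to right. Draw each from its empirical conditional law given the rest of the longest member of $\mathcal W$ ending there, using any law for unseen contexts.

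The resulting law $q_{\mathcal W}$ is determined by $(\Sigma_w)_{w\in\mathcal W}$. By the chain rule, the average of $-\log q_{\mathcal W}$ over the rows of the class is
$$\Big(\sum_{i\in A}e_g(\{i\})-\sum_{w\in\mathcal W}\gamma_g(w)\Big)\log n.\tag{16}$$

Fix an interval $J$, and let $\tau_J$ be the probability that it is a run. This is bounded away from zero. If $J$ is common in class $g$, the runs on $J$ form a submultiset of a multiset known from $\Omega$, which costs at most $N$ bits.

If $J$ is rare, list these runs in uniformly random order. Encode them with $q_{\mathcal W}$, where $\mathcal W$ consists of the common subintervals of $J$. The tears select rows independently of their contents. By (11), (16) and $e_g(J)\le1$, the list has entropy at most
$$\tau_JN_g(1+\mu_g[J])\log n+o(n)$$
given the value of $\Omega$.

Each string occurs at most $\log n$ times, so a multiset of $t$ such runs has at least $t!/(\log n)^t$ orderings. Since $E[t]=\tau_JN_g=n^{1-o(1)}$, Jensen's inequality shows that forgetting the order removes at least $\tau_JN_g\log n-o(n)$ bits.

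Summing over $g$ and $J$ gives $H(\mathcal R|\Omega)\le\sum_J\tau_J\langle\mu[J]\rangle+o(n)$. Finally, $\sum_{J\supseteq w}\tau_J=u^{|w|}$, because an intact interval lies in exactly one run. ∎

**Proof of Lemma 5.** Let $\Sigma_w'$ be the part of $\Sigma_w$ that comes from rows in which $w$ is intact. It is a function of $\mathcal R$, and it can be specified with $N$ bits given $\Sigma_w$. Hence
$$H(\mathcal R|M,\Omega)\ge\sum_wH(\Sigma_w'|\Sigma_{<w}',M,\Omega)\ge\sum_wH(\Sigma_w'|\Sigma_{<w},M,\Omega)-O(N).$$

Write $\Sigma_w$ as a sorted list $z_1,z_2,\dots$, breaking ties by row number. Its entries are retained in $\Sigma'_w$ according to an i.i.d. Bernoulli$(u^{|w|})$ mask that is independent of the list, of $\Sigma_{<w}$, and of $(M,\Omega)$. Condition on the mask and apply the chain rule. A retained entry $z_t$ contributes at least $H(z_t|z_1,\dots,z_{t-1},\Sigma_{<w},M,\Omega)$. Averaging over the mask gives $u^{|w|}H(\Sigma_w|\Sigma_{<w},M,\Omega)$. ∎

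**Proof of Lemma 6.** We use the greedy procedure for polymatroids [17] in each class. Start from $\nu_g=0$ and process the intervals in order. Raise $\nu_g(w)$ as far as possible subject to $\nu_g(w)\le\mu_g(w)$ and $\nu_g[A]\le r_g(A)$ for all sets $A\subseteq[m]$.

Pause after the intervals of length $\ell$, and call $A$ *tight* if $\nu_g[A]=r_g(A)$. The function $r_g(A)-\nu_g[A]$ is nonnegative and submodular, so the union $A_g$ of all tight sets is tight. Every processed interval with $\nu_g(w)<\mu_g(w)$ lies in a tight set. Letting $\mathcal W_g=\{w\subseteq A_g:|w|\le\ell\}$, we obtain
$$\sum_{|w|\le\ell}\big(\mu_g(w)-\nu_g(w)\big)=\sum_{w\in\mathcal W_g}\mu_g(w)-r_g(A_g).\tag{17}$$

Let $Y_A$ be the ordered array of outputs in the columns $A_g$ of the rows of each class $g$. We have $H(S^n|M,\Omega)\ge nH(S)-o(n)$. Counting the state sequences with the joint types recorded in $\Omega$ gives
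$$H(S^n|Y_A,\Omega)\le nH(S)-\langle a(A)-r(A)\rangle+o(n).$$
Therefore,
$$H(Y_A|M,\Omega)\ge I(S^n;Y_A|M,\Omega)\ge\langle a(A)-r(A)\rangle-o(n).$$

On the other hand, encoding each row with $q_{\mathcal W_g}$ and using (16) gives
$$H\big(Y_A\,\big|\,(\Sigma_w)_{|w|\le\ell},\Omega\big)\le\Big\langle a(A)-\sum_{w\in\mathcal W}\mu(w)\Big\rangle+o(n).$$
Subtracting the last two bounds yields
$$H\big((\Sigma_w)_{|w|\le\ell}\,\big|\,M,\Omega\big)\ge\Big\langle\sum_{w\in\mathcal W}\mu(w)-r(A)\Big\rangle-o(n).$$
The lemma follows from (17) and the chain rule. ∎
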